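# The Limits of Lossless Data Pre-Processing for Discrimination Prevention

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimized pre-processing of Calmon et al. (2017) computes a randomized mapping that controls discrimination, individual distortion and utility loss. We ask how closely a released dataset of $n$ records can meet the guarantees of that mapping. We consider mappings with zero utility loss and require the release to be lossless too, so that it permutes the feature–outcome records.

For binary outcomes and metric distortion, every group can receive its promised outcome counts with certainty, up to rounding, if each individual's budget for expected distortion is multiplied by $2e$. No factor below $3/2$ suffices in general, and for squared distances the worst-case factor is $\Theta(n)$.

With three outcomes, no constant factor suffices even for a metric. Fix the number of outcomes (at least three), the number of groups (at least twelve) and a sufficiently large constant factor. For metric distortion, the optimal worst-case error in the counts is then $\Theta(\sqrt{\log n})$ under a common budget and $\Theta(\log n)$ under individual budgets.

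## 1 Introduction

Pre-processing for discrimination prevention edits a dataset, before any model is trained, so that outcomes depend less on membership in a protected group. Early methods relabel, reweight or repair the records (Kamiran and Calders, 2012; Feldman et al., 2015). Calmon et al. (2017) pose the task as a convex program over randomized mappings, with three criteria. Outcome distributions should be similar across groups, every individual's expected distortion should stay within a budget, and the joint distribution of features and outcomes should change little.

These are guarantees about the mapping, whereas an analyst receives one dataset drawn from it. Calmon et al. draw the records independently. This can shift the outcome counts by order $\sqrt n$, and it can alter the histogram of records even when the program reports no utility loss. Their robustness bound concerns a different error, that of estimating the distribution. Correlated draws can do better, and we ask how much better.

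The question is one of rounding a fractional assignment. Exact rounding is possible when the constraints form two laminar families (Budish et al., 2013). A constraint on a group's outcomes crosses both the rows and the columns of the assignment matrix, so it is not of this kind. General methods meet such constraints approximately (Chekuri et al., 2011; Akbarpour and Nikzad, 2020). Within fair pre-processing, Xiong et al. (2024) obtain integral solutions by duplicating and deleting records, and they control an aggregate transport cost.

We study the case of zero utility loss, in which a release is a form of data swapping (Dalenius and Reiss, 1982). Let $\kappa$ be the factor by which the distortion budgets are enlarged. Our worst-case results are as follows.

| Outcomes | Distortion | Error in group counts | Factor $\kappa$ |
|---|---|---|---|
| 2 | metric | rounding only | between $3/2$ and $2e$ |
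| 2 | $p$th power of a metric, $p>1$ | rounding only | $\Theta(n^{p-1})$ |
| $\ge3$ | metric, common budget | $\Theta\!\left(1+\frac{\log n}{\sqrt{\log n}+\log\kappa}\right)$ | any $\kappa\ge\kappa_0$ |
| $\ge3$ | metric, individual budgets | $\Theta(\log n)$ | any $\kappa\ge\kappa_0$ |

In the first two rows, the upper bounds hold for any number of groups and the lower bounds use four. In the last two, the numbers of outcomes and groups are fixed, there are at least twelve groups, and the constants depend on these numbers.

The nearest earlier results are those of Grandoni and Zenklusen (2010), who patch matchings together under two budgets, and Hogan et al. (2026), who use necklace splitting to find nearly colour-balanced perfect matchings. Both cut alternating paths and cycles, and then leave the remaining vertices unmatched or match them arbitrarily. Here the first option loses utility, and the second can exceed an individual's budget by any factor. We borrow their patching and splitting ideas in the Appendix. Our bounds measure the cost of closing the cuts within every individual's budget.

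## 2 General Formulation

Individual $i\in\{1,\dots,n\}$ has a group $d_i\in\mathcal D$ and a *record* $z_i=(x_i,y_i)\in\mathcal X\times\mathcal Y$. All three sets are finite. Logarithms are to base 2, and $n\ge2$.

An *instance* consists of such a dataset, a distortion function $\delta$, budgets $c_i$, and a mapping $p_{\hat X,\hat Y|D,X,Y}$ that meets the budgets and preserves the empirical distribution of $(X,Y)$. Put
$$K_{ij}=\frac{p_{\hat X,\hat Y|D,X,Y}(z_j\mid d_i,z_i)}{|\{k:z_k=z_j\}|}.$$
Then $K$ is doubly stochastic and $\sum_jK_{ij}\delta(z_i,z_j)\le c_i$. The budget is *common* if all $c_i$ are equal.

We seek a random dataset $(d_i,\hat z_i)_{i\le n}$, where $\hat z_i=(\hat x_i,\hat y_i)$, with the following three properties.

### 2.1 Discrimination Control

The mapping promises that $t_{d,y}=\sum_{i:d_i=d}\sum_{j:y_j=y}K_{ij}$ members of group $d$ receive outcome $y$. Let $N_{d,y}$ be the number who do. For a *slack* $s\ge1$, we require that with probability one
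$$|N_{d,y}-t_{d,y}|<s\qquad\text{for all }d,y.\tag{1}$$
Slack 1 means that every count is $t_{d,y}$ rounded up or down.

For a group of size $n_d$ and a target distribution $p_{Y_T}$, Calmon et al. measure discrimination by $|p_{\hat Y|D}(y|d)/p_{Y_T}(y)-1|$. Under (1), its value on the released data differs from the promised value by less than $s/(n_d\,p_{Y_T}(y))$.

### 2.2 Distortion Control

For a factor $\kappa\ge1$, we require
$$\mathbb E[\delta(z_i,\hat z_i)]\le\kappa c_i\qquad\text{for all }i.\tag{2}$$
The release may make changes that the mapping never makes. Our lower bounds allow for this freedom.

### 2.3 Utility Preservation

We require the released records to have the same histogram as the original ones. Equivalently, $\hat z_i=z_{\sigma(i)}$ for a random permutation $\sigma$. An analysis that ignores the groups and the order of the records is then unaffected.

A seemingly weaker requirement has the same effect. Suppose that a procedure preserves only the *law* of the histogram, but does so for i.i.d. data from every distribution. Take $D$ uniform and independent of $(X,Y)\sim q$. The probability $P(H'|H)$ of turning histogram $H$ into $H'$ does not depend on $q$, and $\sum_HP(H'|H)\Pr_q(H)=\Pr_q(H')$. The multinomial probabilities are linearly independent functions of $q$, so $P(H|H)=1$. This classical completeness argument shows that the procedure always permutes its input records.

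### 2.4 Optimization Formulation

A *$(\kappa,s)$-release* is a random permutation satisfying (1) and (2). Our goal is to find the pairs $(\kappa,s)$ for which one always exists.

For weights $w_i>0$, define
$$\operatorname{cost}_w(\sigma)=\sum_iw_i\,\delta(z_i,z_{\sigma(i)}).$$
Individual guarantees reduce to weighted ones by a standard duality, which Harris et al. (2018) use in clustering.

**Lemma 1.** *Suppose that for all positive weights, some permutation satisfies (1) and has $\operatorname{cost}_w(\sigma)\le\kappa\sum_iw_ic_i$. Then a $(\kappa,s)$-release exists.*

*Proof.* Otherwise the convex hull of the distortion vectors of the permutations satisfying (1) misses the set $\{u:u_i\le\kappa c_i\ \forall i\}$. A nonnegative vector $w$ separates the two sets strictly. A small perturbation makes $w$ positive, contradicting the hypothesis. ∎

## 3 Theoretical Properties

### 3.1 Swap Schedules

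Let $\delta=\rho$ be a metric, write $\rho(i,j)=\rho(z_i,z_j)$, and fix positive weights. Both of our upper bounds build permutations from pairwise exchanges.

Initially every individual holds their own record. In a *swap*, individuals $a$ and $b$ exchange the records they currently hold. The swap has a *rate* $\theta\ge\max(w_a,w_b)$ and a *price* $\theta\rho(a,b)$. A *schedule* is a sequence of swaps with non-increasing rates.

Every permutation $\pi$ has a *canonical schedule*. Number each cycle as $1,\dots,k$ so that $\pi(i)=i+1$ for $i<k$, $\pi(k)=1$, and $k$ has the least weight in the cycle. For $i<k$, let $\nu(i)$ be the least $j>i$ with $w_j\le w_i$, and put $\nu(k)=k$.

*Swap $i$* is between $i$ and $\nu(i)$ at rate $w_i$, so swap $k$ does nothing. Perform the swaps by decreasing weight, breaking ties within a cycle by increasing index. We say that $i$ *retires* after swap $i$. The *span* of this swap is $[i,\nu(i))$, and its *charge* is
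$$q_i=w_i\sum_{j\in[i,\nu(i))}\rho(j,j+1).$$
By the triangle inequality, the charge is at least the price.

**Lemma 2.**

*(a) The permutation produced by a schedule has cost at most twice the total price.*

*(b) The canonical schedule of $\pi$ produces $\pi$. If distinct weights differ by a factor of at least $B>1$, its total charge is at most $\frac B{B-1}\operatorname{cost}_w(\pi)$.*

*Proof.* (a) The record that ends at $i$ travels through swaps of which the last involves $i$. All these swaps therefore have rate at least $w_i$, and their prices sum to at least $w_i\rho(i,\sigma(i))$. Each swap moves at most two records.

(b) We claim that each unretired individual holds record $a+1$, where $a$ is the nearest unretired individual to the left, and $a=0$ if there is none. This holds initially. At swap $i<k$, the nearest unretired individual to the right of $i$ is $\nu(i)$. Hence $i$ receives record $i+1$ and the claim persists. In the end $k$ holds record 1.

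The spans of the swaps of a given rate $\theta$ are disjoint and contain only individuals of weight at least $\theta$. The coefficient of $\rho(j,j+1)$ in the total charge is thus at most $w_j(1+B^{-1}+B^{-2}+\cdots)$. ∎

### 3.2 Binary Outcomes

With two outcomes, the counts are determined by who holds the records with outcome 1. Following these records through a schedule gives a flow of a single commodity, which can be rounded without disturbing the group totals.

**Proposition 1.** *If $\mathcal Y=\{0,1\}$ and $\delta$ is a metric, then every instance has a $(2e,1)$-release, whatever the numbers of individuals and groups.*

*Proof.* Fix positive weights $w$. We use the familiar device of geometric rounding with a random offset. Round each $w_i$ up to a number $\bar w_i$ of the form $e^{k+U}$, where $k\in\mathbb Z$ and $U$ is a single uniform variable on $[0,1]$. Since $\mathbb E\bar w_i=(e-1)w_i$, we can fix $U$ so that
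$$\frac e{e-1}\sum_i\bar w_ic_i\le e\sum_iw_ic_i.\tag{3}$$

Let $\theta_1>\dots>\theta_J$ be the values of $\bar w$. Build a network whose layer $j$ has a node $(i,j)$ for each $i$ with $\bar w_i\le\theta_j$, and add a node for each group.

- Node $(i,1)$ has supply $y_i$.
- Within layer $j$, each arc $(a,j)\to(b,j)$ has unlimited capacity and cost $\theta_j\rho(a,b)$.
- A free arc of capacity one leads from $(i,j)$ to $(i,j+1)$ if $\bar w_i<\theta_j$, and to the node of group $d_i$ otherwise.
- The node of group $d$ absorbs between $\lfloor t_{d,1}\rfloor$ and $\lceil t_{d,1}\rceil$ units.

By Birkhoff's theorem, $K$ is an average of permutations. For each of them, follow the records with outcome 1 through its canonical schedule under $\bar w$. The average of the resulting flows delivers $t_{d,1}$ to group $d$, so it is feasible. By Lemma 2(b) and (3), it costs at most $e\sum_iw_ic_i$. All supplies and bounds are integers, so some integral feasible flow costs no more.

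Let $S_j$ and $S_j'$ be the sets of individuals at which this integral flow enters and leaves layer $j$. Decomposing the flow in the layer into paths and cycles matches $S_j\setminus S_j'$ with $S_j'\setminus S_j$. For $j=1,\dots,J$ in turn, swap the matched pairs at rate $\theta_j$. By the triangle inequality, the price of this schedule is at most the cost of the flow.

By induction on $j$, the individuals of layer $j$ who hold outcome 1 form $S_j$ before these swaps and $S_j'$ after them. The final counts $N_{d,1}$ are therefore the amounts absorbed by the groups. So (1) holds with $s=1$ for outcome 1, and hence also for outcome 0. Lemma 2(a) bounds the cost by $2e\sum_iw_ic_i$, and Lemma 1 completes the proof. ∎

### 3.3 A Note on the Distortion Measure

Proposition 1 enlarges the budgets and assumes the triangle inequality. Neither feature can be removed. The second matters in practice, since Calmon et al. use a sum of squared penalties for their recidivism data.

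**Proposition 2.** *Let $|\mathcal Y|=2$ and fix $p>1$.*

*(a) For every $\kappa<3/2$, there are $\alpha>0$ and arbitrarily large instances with metric distortion that have no $(\kappa,\alpha n)$-release.*

*(b) For all integers $1\le s\le n/200$, there is an instance with at most $n$ individuals, whose distortion is the $p$th power of Euclidean distance in the plane, for which every $(\kappa,s)$-release has $\kappa=\Omega((n/s)^{p-1})$.*

*(c) If $\delta=\rho^p$ for a metric $\rho$, then every instance has a $(2e\,n^{p-1},1)$-release.*

*The instances in (a) and (b) have four groups, a common budget, and a mapping with zero discrimination.*

We prove (a) and (b) in Section 4.1. For (c), let $\rho'$ be the shortest-path metric on the records when edges have length $\delta$. Hölder's inequality gives $\rho'\le\delta\le n^{p-1}\rho'$, so it suffices to apply Proposition 1 to $\rho'$.

In particular, under squared distance, keeping the counts within $\epsilon n$ of parity can require a factor $\Omega(1/\epsilon)$, however large the dataset is.

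### 3.4 Three or More Outcomes

With a third outcome, the records no longer behave as one commodity. Let $s_{\rm com}(n,\kappa)$ be the infimum of the $s\ge1$ for which every instance with at most $n$ individuals, metric distortion and a common budget has a $(\kappa,s)$-release. Define $s_{\rm ind}(n,\kappa)$ in the same way with arbitrary budgets.

**Proposition 3.** *Fix $|\mathcal Y|\ge3$ and $|\mathcal D|\ge12$. There is a constant $\kappa_0$ such that, for all $n$ and all $\kappa\ge\kappa_0$,*
$$s_{\rm com}(n,\kappa)=\Theta\!\left(1+\frac{\log n}{\sqrt{\log n}+\log\kappa}\right),\qquad s_{\rm ind}(n,\kappa)=\Theta(\log n).$$
*The constants depend only on $|\mathcal Y|$ and $|\mathcal D|$. The lower bounds hold for every $\kappa\ge1$, with one real feature, the distortion $|x-\hat x|+\mathbf 1[y\ne\hat y]$, and a mapping whose counts are within one record of exact parity.*

Section 4.2 proves the lower bounds, and the Appendix proves the upper bounds.

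Thus, under a common budget, the best slack remains of order $\sqrt{\log n}$ for all factors from $\kappa_0$ up to $2^{\sqrt{\log n}}$. Bounded slack requires a factor polynomial in $n$.

## 4 Applications to Worst-Case Datasets

Both of our datasets consist of *carriers*, whose outcomes the mapping never changes, and *switchers*, whose outcomes it changes with probability $1/3$. We bound the deviation from the promised counts. The following padding turns this into a deviation from parity.

Let $T=\max_{d,y}\lfloor t_{d,y}\rfloor$. For each $(d,y)$, add $T-\lfloor t_{d,y}\rfloor$ individuals of group $d$ and outcome $y$, whom the mapping leaves unchanged. Place them at a remote point that depends only on $y$. All promised counts now lie in $[T,T+1)$, and they equal $T$ if they were integers. The dataset grows by a factor of at most $1+|\mathcal D||\mathcal Y|$.

As the remote points recede from the data and from each other, (2) forces the probability that any record enters or leaves one of them to tend to zero. Conditioning on no such move gives a $(\kappa+o(1),s)$-release of the unpadded instance. It therefore suffices to treat unpadded instances.

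### 4.1 Two Outcomes on a Ring

Let $L\ge2$ be an integer and let $m$ be a multiple of 3. Place $2mL$ individuals at the points $x_i=i/L$ of the circle $\mathbb R/2m\mathbb Z$. Those in $(k,k+1]$ have outcome $k\bmod2$. Individuals at integer points are switchers, and the others are carriers. The four groups are given by kind and original outcome.

**Specific Form of Optimization.** The distortion is the $p$th power of arc length, where $p\ge1$. Each individual takes the next record around the circle with probability $1/3$ and otherwise keeps their own. This mapping has no utility loss, meets the common budget $L^{-p}/3$, and promises integer counts.

**Results.** Fix a permutation satisfying (1), and suppose that $a$ switchers and $b$ carriers change outcome. Then
$$|a-2m/3|<2s,\qquad b<2s.\tag{4}$$
Let $\xi_i$ be a shortest signed displacement from $x_i$ to $x_{\sigma(i)}$. Since $\sigma$ is a permutation, $\sum_i\xi_i$ is a multiple of $2m$.

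*Proof of Proposition 2(a).* Take $p=1$. Let $u_i\in(0,1]$ satisfy $u_i\equiv x_i\pmod1$. Give carriers weight $w_i=(1+u_i)^{-2}$ and switchers weight 1. The function
$$\Phi(u)=\frac u{1+u}+\frac u4$$
is increasing and concave, with $\Phi(0)=0$ and $\Phi(1)=3/4$. Writing $u=u_i$ and $u'=u_{\sigma(i)}$, put
$$G_i=w_i|\xi_i|+\xi_i/4+\Phi(u)-\Phi(u').$$
Since $w_i\ge1/4$, the first two terms have a nonnegative sum, so $G_i\ge-3/4$ always. We improve this in two cases.

*If $i$ keeps its outcome, then $G_i\ge0$.* This is clear when $u'\le u$. Otherwise $i$ is a carrier and $\xi_i\equiv u'-u\pmod2$. If $\xi_i\ge u'-u$, use concavity and $\Phi'(u)=w_i+1/4$. If not, then $\xi_i\le-(1+u)$, and the first two terms sum to at least
$$(w_i-1/4)(1+u)=\Phi(1)-\Phi(u).$$

*If $i$ is a switcher that changes outcome, then $G_i\ge3/4$.* Here $u=1$ and $\xi_i\equiv u'\pmod2$, so $\xi_i\ge u'$ or $\xi_i\le-1$. The first two terms sum to at least $\min(5u'/4,\,3/4)\ge\Phi(u')$.

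Summing over $i$ cancels the $\Phi$ terms. By (4),
$$\operatorname{cost}_w(\sigma)+\tfrac14\sum_i\xi_i\ge\tfrac34(a-b)\ge m/2-3s.$$
If $\sum_i\xi_i\le0$, the cost is at least $m/2-3s$. Otherwise $\sum_i\xi_i\ge2m$, and the cost is at least $m/2$ because all weights are at least $1/4$.

The weights sum to at most $m(L+2)$, so (2) implies
$$\kappa\ge\frac L{L+2}\left(\frac32-\frac{9s}m\right).$$
Choose $L$ large and $s/m$ small, and let $m$ grow. ∎

*Proof of Proposition 2(b).* Place a checkpoint at distance $1/(2L)$ after each switcher. Since $\sigma$ is a permutation, the net number of moves crossing a checkpoint is the same for all checkpoints.

Call a move *long* if $|\xi_i|\ge1$ and *short* otherwise. A short move crosses at most one checkpoint, and it changes the outcome exactly when it crosses one. A switcher's short move can cross only that switcher's own checkpoint.

Call a checkpoint *spoiled* if a long move or a carrier's short move crosses it, or if its switcher makes a long move. The number of spoiled checkpoints is at most
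$$b+\sum_{\text{long}}(|\xi_i|+2)\le2s+3\sum_i|\xi_i|^p.$$

At an unspoiled checkpoint, the net crossing is 1 if its switcher changes outcome and 0 otherwise. So either all changed switchers or all unchanged switchers have spoiled checkpoints. By (4), at least $2m/3-2s$ checkpoints are spoiled.

With $m=12s$, this gives $\sum_i|\xi_i|^p\ge m/9$. The budgets sum to $2mL^{1-p}/3$, so $\kappa\ge L^{p-1}/6$. The padded instance has $8m(L-1)$ individuals, so we may take $L=\lfloor n/(96s)\rfloor$. Replacing arcs by chords in the plane weakens the bound by a factor of at most $(\pi/2)^p$. ∎

### 4.2 Three Outcomes on a Line

This dataset resembles a Cantor set. Its mapping moves records around one long cycle with probability $1/3$. A release must instead use about a third of the cycle every time, and we show that each nonzero binary digit of $1/3$ adds to the error.

Fix $\kappa\ge1$ and an even $m\ge2$. Put $M=3\cdot2^m-1$ and $R=\lceil\kappa M\rceil$. We build a list of $M$ *links*, each with a level, an outcome and a length.

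Start with two links of level $m+1$ and outcomes 0 and 1, and call the gap between them *open*. For $h=m,m-1,\dots,1$, insert three links into each open gap. If the gap lies between links $j_0$ and $j_4$ with outcomes $A$ and $B$, and $C$ is the remaining element of $\{0,1,2\}$, the result is the following *block*.

| Link | $j_0$ | $j_1$ | $j_2$ | $j_3$ | $j_4$ |
|---|---|---|---|---|---|
| Level | $h+1$ | $h$ | $h$ | $h$ | $h+1$ |
| Outcome | $A$ | $C$ | $B$ | $A$ | $B$ |
| Length | | $R^{3h}$ | $R^{3h-2}$ | $R^{3h-1}$ | |
| Window | | $[j_0,j_4]$ | $[j_1,j_3]$ | $[j_1,j_4]$ | |

The gap $(j_0,j_1)$ is closed and called *down*, and the gap $(j_3,j_4)$ is closed and called *up*. The two middle gaps stay open for the next round. The $2^m$ gaps that are open at the end are called *flat*. Windows are intervals of the final list.

Number the links $1,\dots,M$ from left to right, and write $\ell_j$ for their lengths. Set $\ell_1=R^{3m+1}$. Define positions by $P_1=0$ and $P_{j+1}=P_j+\ell_j$ for $j<M$. The last link returns to the start: its length is $\ell_M=P_M$, indices are cyclic, and the gap $(M,1)$ is also flat. The windows of links 1 and $M$ are the whole list.

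Consecutive links have different outcomes. The table also shows the following property.

> (∗) Every link in the window of $j$ has level at most one above that of $j$. Every other link in this window with the same outcome as $j$ has a strictly lower level than $j$.

**Specific Form of Optimization.** Link $j$ consists of $\ell_j$ carriers at $P_j$ and one switcher at $P_{j+1}$, all with the outcome of the link. The switcher is down, up or flat according to the gap $(j,j+1)$. These four kinds of individual and the three outcomes define twelve groups. The distortion is $|x-\hat x|+\mathbf 1[y\ne\hat y]$.

Each carrier of link $j$ takes the record of its switcher with probability $1/(3\ell_j)$. With probability $1/3$, the switcher takes the record of a uniformly chosen carrier of link $j+1$. Otherwise individuals keep their records. This matrix is doubly stochastic, and every individual has expected distortion $1/3$, which is the common budget.

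**Results.** We show that every $(\kappa,s)$-release has $s\ge m/70$.

*Step 1: some realization respects the windows.* Call a move *bad* if a carrier of link $j$ travels at least $R\ell_j$ along the line, or if a switcher travels at least $R$. By Markov's inequality, the expected number of bad moves is at most $2M\kappa/(3R)<1$. Fix a realization $\sigma$ that satisfies (1) and has no bad move.

Distinct positions are at least $R$ apart. So the switcher of link $j$ either keeps its record or *switches* to a record of link $j+1$.

Let $j\notin\{1,M\}$ have window $[j^-,j^+]$. Then $\ell_{j^-}\ge R\ell_j$, and either $j^+=M$ or $\ell_{j^+}\ge R\ell_j$. The carriers of $j$ can therefore reach only the positions $P_{j^-+1},\dots,P_{j^+}$. Hence every carrier receives a record from a link in its window.

*Step 2: carriers cross few levels in total.* Say that a carrier *jumps* if it receives a record from another link. The *drop* $g$ of the jump is the carrier's level minus the level of that link. By (∗), every jump has $g\ge-1$, and a jump that preserves the outcome has $g\ge1$.

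By (1), fewer than $3s$ carriers change outcome. For each kind of switcher, the number that switch is within $3s$ of one third of the number of that kind. There are equally many up and down switchers. The changes of level sum to zero over a permutation, so
$$\sum_{\text{jumps}}g=\#\{\text{up switches}\}-\#\{\text{down switches}\}<6s.$$
Now $g+2\le3g$ when $g\ge1$, and $g+2\le3g+4$ when $g\ge-1$. Therefore
$$\sum_{\text{jumps}}(g+2)<18s+12s=30s.\tag{5}$$

*Step 3: the number of flat switches has few signed binary digits.* Let $\phi(j)$ be the number of flat gaps between links 1 and $j$ in the list. On a block whose inner links have level $h$, the values of $\phi-\phi(j_0)$ are
$$0,\quad0,\quad2^{h-1},\quad2^h,\quad2^h.$$
So the values of $\phi$ on two links of a block differ by zero or by a signed power of two.

Consider a jump from link $j$ to link $k$ with drop $g$. If $g\le0$, the two links share a block. Otherwise, start at $k$ and pass $g$ times to the link $j_0$ of the block in which the current link was inserted. This reaches a link that shares a block with $j$. In both cases, $\phi(k)-\phi(j)$ is a sum of at most $g+2$ signed powers of two.

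Let $f$ be the number of flat switches, not counting that of link $M$. Each of them raises $\phi$ by one. A switch by link $M$ lowers $\phi$ by $2^m$, and up and down switches leave it unchanged. The changes in $\phi$ also sum to zero. By (5), $f$ is therefore a sum of at most $30s+1$ signed powers of two.

*Step 4: the promised number has many digits.* By (1), $f$ is within $3s+1$ of
$$F=\frac{2^m-1}3=1+4+\dots+4^{m/2-1}.$$
So $F$ is a sum of at most $33s+2\le35s$ signed powers of two. A signed binary expansion with no adjacent nonzero digits uses the fewest possible terms (Reitwiesner, 1960). The displayed expansion is of this form, so $35s\ge m/2$, as claimed.

*Proof of the lower bounds in Proposition 3.* The instance has $M+2P_M\le R^{3m+3}$ individuals, and $R\le\kappa2^{m+2}$. The logarithm of its size is thus $O(m(m+\log\kappa))$. Whenever $\log n/(\sqrt{\log n}+\log\kappa)$ exceeds a large constant, we can take $m$ proportional to this quantity. Otherwise the claimed bound follows from $s\ge1$.

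For individual budgets, give link $j$ a single carrier, with budget $\ell_j/3$, who moves with probability $1/3$. Steps 1–4 are unchanged. The instance now has $2M$ individuals whatever the value of $\kappa$, so $s=\Omega(\log n)$. ∎

## 5 Conclusions

For binary outcomes and metric distortion, a lossless solution of the program of Calmon et al. can be turned into a release whose histogram and rounded group counts hold with certainty. The price is a constant factor in individual distortion. Some such factor is necessary, and the guarantee fails for squared distances and for three outcomes.

We have not determined the best constant between $3/2$ and $2e$, or how the bounds of Proposition 3 depend on the number of groups. Our upper bounds assert existence and make no claim about running time. Mappings with positive utility loss are not treated here.

## Appendix A: Proof of the Upper Bounds in Proposition 3

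Let $r=|\mathcal D||\mathcal Y|$. Constants in this appendix depend only on $r$. Write $N(\pi)\in\mathbb Z^r$ for the vector of counts of $\pi$, and put $v(\pi)=N(\pi)-N(\mathrm{id})$.

We use a theorem of Stromquist and Woodall (1985): for $k\ge2$ nonatomic probability measures on a circle and any $\lambda\in[0,1]$, some union of at most $k-1$ arcs has measure $\lambda$ under each of them.

**Lemma 3.** *For any $u_1,\dots,u_n\in\mathbb R_{\ge0}^k$ and $\lambda\in[0,1]$, there is a union $S$ of at most $k$ intervals of indices with the following property. In each coordinate, $\sum_{i\in S}u_i$ is at most $\lambda\sum_iu_i$, and it falls short by at most $2k$ times the largest entry in that coordinate.*

*Proof.* Spread $u_i$ uniformly over the cell $[i-1,i]$ and ignore coordinates that vanish. The theorem gives at most $k$ subintervals of $[0,n]$ that carry a $\lambda$ fraction of every coordinate (for one coordinate this is immediate). Keep the cells that are wholly covered. At most $2k$ cells are partly covered. ∎

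The main step is to carry out a fraction of a permutation at a proportional cost.

**Lemma 4.** *Let $\delta$ be a metric and let the weights be powers of two. For any permutation $\pi$ and any $\lambda\in(0,1]$, there is a permutation $\pi'$ with*
$$\operatorname{cost}_w(\pi')\le C\lambda\operatorname{cost}_w(\pi),\qquad\|v(\pi')-\lambda v(\pi)\|_\infty\le C\Lambda.$$
*Here $\Lambda$ may be (i) $\log n$, (ii) the number of distinct weights, or (iii) $\sqrt{\log n}$, provided in case (iii) that all weights lie in $[1,2n]$.*

*Proof.* Put $Q=2\operatorname{cost}_w(\pi)$. If $Q=0$, then $v(\pi)=0$ and the identity works. Otherwise take the canonical schedule of $\pi$, whose total charge is at most $Q$.

*The forest of swaps.* In each cycle, form a binary tree whose root is the individual who retires last. Its two subtrees are formed recursively from the individuals on either side of the root. This is a Cartesian tree (Vuillemin, 1980). We identify individual $i$ with swap $i$.

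The parent of a non-root $i$ is whichever retires first of its nearest unretired neighbours at the time of swap $i$. This parent is also the next swap in which $\nu(i)$ takes part. Label the edge from $i$ to its parent with the individual $\nu(i)$ and with the record that $\nu(i)$ holds after swap $i$.

For any individual $b$, the swaps involving $b$ then form a path that ends at swap $b$ and whose edges are labelled $b$. Likewise, the swaps involving record $\pi(b)$ form a path that ends at swap $b$ and whose edges are labelled with that record.

For a set $S$ of swaps, let $\pi_S$ be the result of performing only those in $S$. Let $\partial S$ be the set of forest edges with exactly one end in $S$. For all but $2|\partial S|$ individuals $b$, neither of the two paths contains an edge of $\partial S$. If such a $b$ lies in $S$, record $\pi(b)$ follows its original route and reaches $b$. If it lies outside $S$, then $b$ takes part in no swap.

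Let $v_i\in\{0,\pm1\}^r$ be the change in the counts when $i$ receives record $\pi(i)$, so that $v(\pi)=\sum_iv_i$. The preceding argument and Lemma 2(a) give
$$\Big\|v(\pi_S)-\sum_{i\in S}v_i\Big\|_\infty\le2|\partial S|,\qquad\operatorname{cost}_w(\pi_S)\le2\sum_{i\in S}q_i.\tag{6}$$

In each case below we list the nodes, one tree after another. We then apply Lemma 3 to the positive part of $v_i$, its negative part, and $q_i$. This gives a union $S$ of $O(1)$ intervals of the list with
$$\Big\|\sum_{i\in S}v_i-\lambda v(\pi)\Big\|_\infty=O(1),\qquad\sum_{i\in S}q_i\le\lambda Q.\tag{7}$$
Every edge of $\partial S$ leaves one of $O(1)$ prefixes of the list. It remains to count such edges.

*Case (i).* List each node before its subtrees, and the smaller subtree before the larger. Consider the prefix ending at a node $x$. At most two edges leave it from $x$. Every other leaving edge starts at an ancestor that has two children and has $x$ in its smaller subtree. There are at most $\log n$ such ancestors.

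*Case (ii).* List each cycle in its natural order $1,\dots,k$. A forest edge with left end $u$ lies within $[u,\nu(u)]$. Indeed, its right end is either $\nu(u)$ or a child $i$ with $\nu(i)=\nu(u)$. If the edge leaves the prefix ending at $j$, the span of $u$ therefore contains $j$. At most one span of each weight contains $j$, and degrees are at most three. Hence at most $3\Lambda$ edges leave the prefix.

*Case (iii).* Put $R=2^{\lceil\sqrt{\log n}\rceil}$. Call a node *small* if its subtree has total charge at most $\lambda Q/R$, and *large* otherwise. Call the maximal subtrees of small nodes *pieces*. List each large node before its subtrees, taking the subtree of smaller charge first. List each piece in its natural order.

If a node has two subtrees, both of charge above $\lambda Q$, *mark* the edge to its second child and both ends of that edge. The nodes with subtree charge above $\lambda Q$ form a forest with fewer than $1/\lambda$ leaves. So fewer than $2/\lambda$ nodes are marked.

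Add the indicator of being marked as one more coordinate in Lemma 3. Then $S$ satisfies (7) and contains at most one marked node. Hence $\partial S$ has $O(1)$ marked edges.

Next consider unmarked edges that are not inside a piece and that leave the prefix ending at $x$. Each starts at a large node on the path from the root to $x$. The lowest such node accounts for at most two of them. Every other one leads to the second child of a node whose first subtree contains that lowest node. These first subtrees are nested and have charges in $(\lambda Q/R,\lambda Q]$, and each has at most half the charge of the one before. So there are $O(\log R)$ such edges.

The remaining edges of $\partial S$ lie inside the $O(1)$ pieces that $S$ splits. In these pieces only, round the weights up to powers of $R$. Rebuild the canonical schedule, keeping the numbering of the cycles and the set $S$. The last member of each cycle still has the least weight, and each large node still retires last in its subtree. The forest and the charges therefore change only inside the split pieces, apart from the one edge that joins each such piece to its parent.

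The spans of the nodes of a piece stay within the piece. By the proof of Lemma 2(b), the new charge of a split piece is at most
$$2R\sum_jw_j\,\rho(j,j+1)\le2R\sum_jq_j\le2\lambda Q.$$
Here $j$ ranges over the piece, omitting the last member of the cycle, and $w_j,q_j$ are the original values. So the new charge of $S$ is $O(\lambda Q)$.

Each split piece now has $O(1+\log n/\log R)$ distinct weights, and $S$ meets it in $O(1)$ intervals of its natural order. The count from case (ii) applies inside it. In the new forest,
$$|\partial S|=O\!\left(\log R+\frac{\log n}{\log R}\right)=O(\sqrt{\log n}).$$
Apply (6) to the new schedule. Its cost bound also holds for the original weights, which are no larger. ∎

*Proof of the upper bounds.* First suppose that the weights are as in Lemma 4. We show how to merge two permutations $\tau$ and $\sigma$ in proportions $1-\lambda$ and $\lambda$. By symmetry, assume $\lambda\le1/2$.

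Apply Lemma 4 to $\pi=\tau^{-1}\sigma$ on the dataset in which $i$ has record $z_{\tau(i)}$. On that dataset, $\pi$ costs at most $\operatorname{cost}_w(\tau)+\operatorname{cost}_w(\sigma)$. The counts of $\tau\pi'$ are within $C\Lambda$ of $(1-\lambda)N(\tau)+\lambda N(\sigma)$, and
$$\begin{aligned}\operatorname{cost}_w(\tau\pi')&\le\operatorname{cost}_w(\tau)+C\lambda\big(\operatorname{cost}_w(\tau)+\operatorname{cost}_w(\sigma)\big)\\&\le(C+2)\big((1-\lambda)\operatorname{cost}_w(\tau)+\lambda\operatorname{cost}_w(\sigma)\big).\end{aligned}$$

By the theorems of Birkhoff and Carathéodory, the counts and weighted cost of $K$ are a convex combination of those of at most $r+2$ permutations. Merge these two at a time. The result has counts within $(r+1)C\Lambda$ of $t$ and cost at most $\kappa_1\sum_iw_ic_i$, where $\kappa_1=(C+2)^{r+1}$.

Now let the weights be arbitrary positive numbers, and let $\kappa\ge\kappa_0=(4\kappa_1)^2$.

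For individual budgets, round the weights up to powers of two and use case (i). Lemma 1 gives a $(2\kappa_1,O(\log n))$-release.

For a common budget, normalize the weights so that $\sum_iw_i=n$. Let $B\ge2$ be a power of two, and round $\max(1,w_i)$ up to a power of $B$. The new weights dominate the old ones, lie in $[1,Bn]$ and sum to at most $2Bn$. Lemma 1 then gives a release with factor $2B\kappa_1$ for each of two choices of $B$.

- With $B=2$, case (iii) gives slack $O(\sqrt{\log n})$.
- With $B$ the largest power of two not exceeding $\kappa/(2\kappa_1)$, we have $B\ge\sqrt\kappa$. Case (ii) gives slack $O(1+\log n/\log\kappa)$.

Both factors are at most $\kappa$, and the smaller of the two slacks is $O\big(1+\log n/(\sqrt{\log n}+\log\kappa)\big)$. ∎
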